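\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Eigenvalue embedding of undamped piezoelectric systems with no-spillover: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, a short proof is given of Zhao's parametric solution to the no-spillover eigenvalue embedding problem for undamped piezoelectric systems. As in the original theorem, the structural mass and dielectric stiffness matrices are nonsingular, the finite eigenvalues are simple and nonzero, and the new eigenvalues are nonzero. The proof consists of the orthogonality of eigenvectors and four matrix products. It also shows that the updated matrices always exist, which was previously a hypothesis. The theorem is proved with one necessary correction: two eigenvalue matrices in the printed stiffness formula must be replaced by their inverses, as an exact example shows.
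\end{abstract}

\end{frontmatter}

\section{Introduction}

Piezoelectric sensors and actuators are widely used to control structural vibration. A finite element model of an undamped structure carrying such devices couples $n_u$ displacements with $n_\phi$ electric potentials \cite{Tzou}. Its modes are the solutions of
\begin{equation}\label{pencil}
P(\lambda)x:=(\lambda M+K)x=0,
\end{equation}
where
\begin{equation}\label{form}
M=\begin{bmatrix}M_u&0\\0&0\end{bmatrix},\qquad
K=\begin{bmatrix}K_u&K_{u\phi}\\K_{u\phi}^T&K_\phi\end{bmatrix}
\end{equation}
are real symmetric matrices of order $n=n_u+n_\phi$. The blocks $M_u$, $K_u$, $K_{u\phi}$ and $K_\phi$ describe the structural mass, the structural stiffness, the coupling and the dielectric stiffness. The potentials carry no inertia, so $P(\lambda)$ has infinite eigenvalues when $n_\phi\ge1$.

Eigenvalue embedding changes a model so that a few of its eigenvalues move to prescribed positions. The change has \emph{no spillover} if all other eigenpairs, which are usually unknown, stay where they are. For symmetric second order models see \cite{Carvalho,Chu2007,Chu2009}, and for vibroacoustic models see \cite{Qian}. Zhao \cite{Zhao} posed the following version for piezoelectric systems.

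\medskip
{\bf EEP-PS}: Let $\{(\lambda_i,x_i)\}_{i=1}^p$ be finite eigenpairs of \eqref{pencil} and let $\{\tilde\lambda_i\}_{i=1}^p$ be nonzero numbers, both collections being closed under conjugation. Find real symmetric $\wt M,\wt K$ of the form \eqref{form} such that $\lambda\wt M+\wt K$ has the eigenvalues $\tilde\lambda_i$ in place of the $\lambda_i$, with eigenvectors spanning the same space as $x_1,\dots,x_p$, and retains the other $n-p$ eigenpairs.
\medskip

The main result of \cite{Zhao}, Theorem 2.6 there, is a family of solutions with two matrix parameters, valid provided that certain inverses exist. Its proof first establishes a spectral decomposition of $M_u$ and $K$ in terms of a full Jordan pair, in the spirit of \cite{ChuXu,Qian}. It then changes coordinates, applies the decomposition to both the old and the new system, and eliminates the unknown eigenvectors. Spectral decomposition is also the method of the recent work \cite{ZWM} on palindromic systems.

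The closest other result known to us is due to Adhikari, Datta, Ganai and Karow \cite[Theorem 5.1]{ADGK}. They obtain additive no-spillover updates of structured pencils by a short argument, which combines an orthogonality relation, derived from a Sylvester equation, with a theorem on unstructured updates. Their hypotheses exclude infinite eigenvalues, but Zhao's family can still be reached from their result. One applies it to the reversed pencil $\lambda K+M$, chooses a suitable symmetric solution of their $p\times p$ constraint, changes the eigenvector basis, checks the zero blocks in \eqref{form}, and finally inverts the two updated matrices by the Sherman--Morrison--Woodbury formula.

Our proof shares only the classical orthogonality relation with these two routes. Zhao's formulas prescribe $\wt M_u^{-1}$ and $\wt K^{-1}$, so we apply them to the modal forces $Mx$ and $Kx$. For a mode that is replaced, two of the three terms in each formula cancel. For a mode that is retained, two of the three terms vanish. The four resulting identities show at once that the inverses exist and that they solve the problem. No spectral decomposition, change of coordinates, matrix equation or inversion formula is needed. The cancellation itself is the familiar one behind Hotelling's deflation \cite{Hotelling} and the residual flexibility of component mode synthesis \cite{MacNeal}.

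The statement in \cite{Zhao} needs one correction. Its stiffness formula (2.27) has the eigenvalue matrices $\Lambda_1,\wt\Lambda_1$ where their inverses belong, and in that form it is false (Example~\ref{exa1}). The slip occurs at \cite[(2.39)]{Zhao}, where $\Lambda_1$ is substituted for a block that equals $\Lambda_1^{-1}$ by \cite[(2.30)]{Zhao}. We prove the theorem with these inverses restored, for all of its parameter values and without its proviso.

Section 2 contains the theorem and its proof. Section 3 gives two examples in exact arithmetic.

\section{Eigenvalue embedding with no-spillover}

We keep the standing assumptions of \cite{Zhao}: $M_u$ and $K_\phi$ are nonsingular, and the finite eigenvalues of $P(\lambda)$ are simple and nonzero. In particular $K=P(0)$ is nonsingular. There are $n_u$ finite eigenvalues, since $\det P(\lambda)$ has leading term $\det(M_u)\det(K_\phi)\lambda^{n_u}$. The eigenvectors at infinity are the nonzero vectors of $\ker M=\{0\}\times\R^{n_\phi}$.

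Eigendata are written in the usual real form. A real eigenpair contributes one column and a $1\times1$ block. A conjugate pair $(\alpha\pm i\beta,\ x_R\pm ix_I)$ contributes the columns $x_R,x_I$ and the block $\left[\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right]$. Let $(X_1,\Lambda_1)\in\R^{n\times p}\times\R^{p\times p}$ represent the eigenpairs to be replaced. Let $\Lambda_3$ represent the other finite eigenvalues, and let $X_2\in\R^{n\times(n-p)}$ consist of their columns followed by a basis of $\ker M$. Then
\begin{equation}\label{old}
MX_1\Lambda_1+KX_1=0,\qquad MX_2+KX_2J_2=0,\qquad\text{where } J_2=\diag(\Lambda_3^{-1},0).
\end{equation}
The matrix
\[
X=[X_1\ \ X_2]=\begin{bmatrix}X_{1u}&X_{2u}\\X_{1\phi}&X_{2\phi}\end{bmatrix},\qquad X_{1u}\in\R^{n_u\times p},
\]
is nonsingular, because eigenvectors of $K^{-1}M$ for the distinct eigenvalues $-1/\lambda_1,\dots,-1/\lambda_{n_u},0$ are linearly independent. The new eigenvalues are represented by the nonsingular matrix
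\[
\wt\Lambda_1=\diag\left(
\begin{bmatrix}\tilde\alpha_1&\tilde\beta_1\\-\tilde\beta_1&\tilde\alpha_1\end{bmatrix},\dots,
\begin{bmatrix}\tilde\alpha_{\tilde s}&\tilde\beta_{\tilde s}\\-\tilde\beta_{\tilde s}&\tilde\alpha_{\tilde s}\end{bmatrix},
\tilde\lambda_{2\tilde s+1},\dots,\tilde\lambda_p\right).
\]
In this notation the EEP-PS asks for real symmetric $\wt M=\diag(\wt M_u,0)$ and $\wt K$ such that
\begin{equation}\label{new}
\wt M\wt X_1\wt\Lambda_1+\wt K\wt X_1=0,\qquad \wt MX_2+\wt KX_2J_2=0,
\end{equation}
where $\wt X_1=X_1\Theta$ with $\Theta$ nonsingular; this is \cite[(2.9)]{Zhao}.

We first recall the orthogonality of eigenvectors (compare \cite[Proposition 3.1]{ADGK}), with its proof.

\begin{lem}\label{orth}
We have $X_{1u}^TM_uX_{2u}=X_1^TMX_2=0$ and $X_1^TKX_2=0$, and the matrix
\[
\Gamma_1:=X_{1u}^TM_uX_{1u}=X_1^TMX_1
\]
is nonsingular.
\end{lem}

\begin{proof}
By \eqref{old}, $X_1^TK=-\Lambda_1^TX_1^TM$. So a retained finite eigenpair $(\lambda,x)$ satisfies
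\[
0=X_1^TP(\lambda)x=(\lambda I-\Lambda_1^T)X_1^TMx.
\]
As $\lambda$ is not an eigenvalue of $\Lambda_1$, we get $X_1^TMx=0$. This also holds for $x\in\ker M$, and taking real and imaginary parts gives $X_1^TMX_2=0$. Therefore $X_1^TKX=[-\Lambda_1^T\Gamma_1\ \ 0]$. The second block says that $X_1^TKX_2=0$. The left side has rank $p$, so $\Gamma_1$ is nonsingular.
\end{proof}

We can now prove \cite[Theorem 2.6]{Zhao}, corrected as described in the introduction.

\begin{thm}\label{main}
Under the standing assumptions, let $\Theta\in\R^{p\times p}$ and
\begin{equation}\label{gamma}
\wt\Gamma_1=\diag\left(
\begin{bmatrix}a_1&b_1\\b_1&-a_1\end{bmatrix},\dots,
\begin{bmatrix}a_{\tilde s}&b_{\tilde s}\\b_{\tilde s}&-a_{\tilde s}\end{bmatrix},
c_{2\tilde s+1},\dots,c_p\right)\in\R^{p\times p}
\end{equation}
be nonsingular. Then the matrices
\begin{align}
A&=M_u^{-1}-X_{1u}\Gamma_1^{-1}X_{1u}^T+X_{1u}\Theta\wt\Gamma_1^{-1}\Theta^TX_{1u}^T,\label{A}\\
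B&=K^{-1}+X_1\Lambda_1^{-1}\Gamma_1^{-1}X_1^T-X_1\Theta\wt\Lambda_1^{-1}\wt\Gamma_1^{-1}\Theta^TX_1^T\label{B}
\end{align}
are symmetric and nonsingular, and $\wt M_u=A^{-1}$, $\wt K=B^{-1}$ solve the EEP-PS with $\wt X_1=X_1\Theta$.
\end{thm}

\begin{proof}
The matrices $\Gamma_1$, $\wt\Gamma_1$ and $\Gamma_1\Lambda_1=-X_1^TKX_1$ are symmetric. So is $\wt\Gamma_1\wt\Lambda_1$, since both off-diagonal entries of its $j$th $2\times2$ block equal $a_j\tilde\beta_j+b_j\tilde\alpha_j$. Hence $A$ and $B$ are symmetric.

Put $C=\wt\Gamma_1^{-1}\Theta^T\Gamma_1$, a nonsingular matrix. Multiplying out term by term, with Lemma~\ref{orth} and $K^{-1}MX_1=-X_1\Lambda_1^{-1}$, we find
\begin{align}
A\,M_uX_{1u}&=X_{1u}\Theta C, & A\,M_uX_{2u}&=X_{2u},\label{Aid}\\
B\,MX_1&=-X_1\Theta\wt\Lambda_1^{-1}C, & B\,KX_2&=X_2.\label{Bid}
\end{align}
Indeed, in the two products on the left the first two terms cancel, and in the two on the right the last two terms vanish.

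Thus the range of $B$ contains the columns of $X$, and the range of $A$ contains the columns of $[X_{1u}\ \ X_{2u}]$. These two matrices have full row rank, so $A$ and $B$ are nonsingular. Multiplying \eqref{Aid} by $A^{-1}$ and appending $n_\phi$ zero rows, and multiplying \eqref{Bid} by $B^{-1}$, we obtain
\begin{equation}\label{forces}
\wt M\wt X_1=MX_1C^{-1}=-\wt K\wt X_1\wt\Lambda_1^{-1},\qquad
\wt MX_2=MX_2,\qquad \wt KX_2=KX_2.
\end{equation}
Together with \eqref{old}, this gives \eqref{new}.
\end{proof}

The proof is complete, and we add three remarks on the updated system. First, \eqref{new} can be written as
\[
(\lambda\wt M+\wt K)[\wt X_1\ \ X_2]=\wt K[\wt X_1\ \ X_2]\,
\diag\bigl(I-\lambda\wt\Lambda_1^{-1},\ I-\lambda\Lambda_3^{-1},\ I_{n_\phi}\bigr).
\]
Since $\wt K$ and $[\wt X_1\ \ X_2]$ are nonsingular, the new pencil is regular, and its finite eigenvalues are exactly those of $\wt\Lambda_1$ and $\Lambda_3$. The $\tilde\lambda_i$ may coincide with each other or with retained eigenvalues, and the number of conjugate pairs may change.

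Second, the last $n_\phi$ columns of $X_2$ span $\{0\}\times\R^{n_\phi}$. Hence $\wt KX_2=KX_2$ gives
\[
\wt K_{u\phi}=K_{u\phi},\qquad \wt K_\phi=K_\phi .
\]
Only the structural blocks are changed, and $\wt K_\phi$ is again nonsingular.

Third, no large matrix has to be inverted in practice. With $U=MX_1\Gamma_1^{-1}$ we have
\begin{equation}\label{add}
\wt M=M+U\bigl(\Theta^{-T}\wt\Gamma_1\Theta^{-1}-\Gamma_1\bigr)U^T,\qquad
\wt K=K+U\bigl(\Gamma_1\Lambda_1-\Theta^{-T}\wt\Gamma_1\wt\Lambda_1\Theta^{-1}\bigr)U^T.
\end{equation}
To see this, note that $U^T\wt X_1=\Theta$, $U^TX_2=0$ and $U\Theta^{-T}\wt\Gamma_1=MX_1C^{-1}$. So the two right sides send $[\wt X_1\ \ X_2]$ to $[MX_1C^{-1}\ \ MX_2]$ and $[-MX_1C^{-1}\wt\Lambda_1\ \ KX_2]$, as $\wt M$ and $\wt K$ do by \eqref{forces}. The updates \eqref{add} have the form of those in \cite[Theorem 5.1]{ADGK}.

\section{Numerical examples}

Both examples are exact and use the following system, in which $n_u=3$ and $n_\phi=1$:
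\[
M=\diag(1,1,1,0),\qquad
K=\begin{bmatrix}1&0&0&1\\0&5&0&0\\0&0&7&0\\1&0&0&-1\end{bmatrix}.
\]
Its finite eigenpairs are $(-2,e_1+e_4)$, $(-5,e_2)$ and $(-7,e_3)$, where $e_j$ is the $j$th unit vector.

\begin{exa}\label{exa1}
We move the eigenvalue $-2$ to $-3$, taking $X_1=e_1+e_4$ and $\Theta=\wt\Gamma_1=1$.
\end{exa}

Here $\Gamma_1=1$, so $\wt M=M$. Formula \eqref{B} gives
\[
\wt K=\bigl(K^{-1}-\tfrac16X_1X_1^T\bigr)^{-1}=K+e_1e_1^T,
\]
and the finite eigenvalues become $-3,-5,-7$, as required. The formula printed in \cite[(2.27)]{Zhao} gives instead
\[
\bigl(K^{-1}+X_1\Lambda_1\Gamma_1^{-1}X_1^T-X_1\Theta\wt\Lambda_1\wt\Gamma_1^{-1}\Theta^TX_1^T\bigr)^{-1}
=\bigl(K^{-1}+X_1X_1^T\bigr)^{-1}=K-\tfrac43e_1e_1^T .
\]
This matrix is well defined, but the finite eigenvalues it produces are $-2/3,-5,-7$. The correction in \eqref{B} is therefore necessary.

\begin{exa}\label{exa2}
We move the real eigenvalues $-2,-5$ to the pair $-3\pm i$, taking $X_1=[e_1+e_4\ \ e_2]$, $\wt\Lambda_1=\left[\begin{smallmatrix}-3&1\\-1&-3\end{smallmatrix}\right]$, $\Theta=I_2$ and $\wt\Gamma_1=\diag(1,-1)$.
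\end{exa}

Now $\Gamma_1=I_2$ and $U=[e_1\ \ e_2]$, and \eqref{add} gives
\[
\wt M=\diag(1,-1,1,0),\qquad
\wt K=\begin{bmatrix}2&-1&0&1\\-1&-3&0&0\\0&0&7&0\\1&0&0&-1\end{bmatrix}.
\]
Thus $\det(\lambda\wt M+\wt K)=\bigl((\lambda+3)^2+1\bigr)(\lambda+7)$, and the eigenpairs $(-7,e_3)$ and $(\infty,e_4)$ are retained.

\end{document}
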